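# On the Unavoidability of Nearest Neighbor Rates under Adaptive Robustness

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive robustness asks a classifier to be constant around each training point, up to a fixed fraction of the distance to the closest example of the other class. Chowdhury and Urner proposed this requirement to reconcile robustness with accuracy, and showed that it preserves consistency of the 1-nearest neighbor rule (1-NN). We show that, in fixed dimension, no learner that meets the requirement can do much better than 1-NN. This holds distribution by distribution, and even for learners that know the distribution.

Suppose that the labels are deterministic, the margin rate is polynomial, and some adaptively robust learner has error $O(n^{-\alpha})$ with $\alpha<1$. Then 1-NN has error at most $n^{-\alpha}(\ln n)^{\alpha+o(1)}$, and *every* adaptively robust learner has error $O(n^{-\alpha}\ln n)$. At a fixed accuracy and margin $r$, 1-NN comes within a factor $O(\ln\ln(1/r))$ of the error of any such learner, using a sample that is larger by a factor polylogarithmic in $1/r$. Examples on the line show that the exponent $\alpha$ of the logarithm and the iterated logarithm are both optimal. Finally, we show that adaptive data augmentation can raise the limiting error of halfspace learning from $0$ to nearly $1$. This refutes a conjecture of Chowdhury and Urner for learners that are consistent on a class of distributions.

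## 1 Introduction

A fixed robustness radius can conflict with accuracy, since the two classes may be close in one region and far apart in another. Chowdhury and Urner (2021; 2022) therefore let the data choose the radius. They surround each training point by a ball whose radius is $c$ times the distance to the nearest oppositely labeled example, and ask the classifier to give the whole ball that point's label. For $c\le 1/2$ these demands never contradict each other.

As evidence that accuracy is preserved, they bound the error of 1-NN on the expanded data. Their bound requires a sample size that grows as $r^{-d}$, where $r$ is a margin of the distribution and $d$ is the dimension. They also conjecture that consistent learners in general stay consistent when trained on points drawn from the balls.

One would hope to improve this guarantee by changing the learner. The nearest neighbor rule makes no use of prior knowledge, and a learner that knows the boundary to be linear, say, ordinarily converges much faster. In this work we show that the empirical adaptive robust loss removes almost all of this advantage.

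More specifically, we compare three learning curves of a fixed distribution: that of the best adaptively robust learner, that of 1-NN, and that of the worst adaptively robust learner. Our main theorem bounds the last two in terms of the first. It is thus a lower bound for all adaptively robust learners that applies to each distribution, rather than to a worst case. It also covers learners that violate the requirement on some training points.

We then construct distributions that attain the remaining logarithmic gaps between 1-NN and the best learner, and give a counterexample to the conjecture. Related work is discussed in Appendix A, and proofs are in Appendix B.

## 2 Formal Setup

Let $\mathcal X\subseteq\mathbb R^d$ be a bounded Borel set, scaled to have diameter at most $1$. Let $P$ be a distribution over $\mathcal X\times\{0,1\}$ with deterministic labels. We write $\mu_y(A)=P(A\times\{y\})$ and $\mu=\mu_0+\mu_1$. The error of a Borel classifier $h$ is $\mathcal L_P(h)=P[h(x)\ne y]$.

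The *margin rate* $\Phi(r)$ is the mass of points $x$ for which the Bayes classifier is not constant on the open ball $B_r(x)$. As in Chowdhury and Urner (2021), the Bayes classifier is extended off the support by the label of the closer class. We use two properties of $\Phi$.

- Almost surely, the labeled points that have an oppositely labeled sample point at distance less than $r$ have mass at most $\Phi(r)$.
- An atom at distance at least $2r$ from the rest of the support does not contribute to $\Phi(r)$.

The margin rate is *polynomial* if $\Phi(r)=O(r^a)$ for some $a>0$.

Fix $c\in(0,1/2]$. For a sample $S=((x_i,y_i))_{i\le n}$, let $\rho_i$ be the distance from $x_i$ to the nearest sample point with label $1-y_i$, or $\infty$ if there is none. The *expansion* of $x_i$ is the open ball $B_{c\rho_i}(x_i)$. The *empirical $c$-adaptive robust loss* is
$$\mathcal L^c_S(h)=\frac1n\,\#\{i:\ h\text{ is not identically }y_i\text{ on }B_{c\rho_i}(x_i)\}.$$
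We call a learner *adaptively robust* if its output always has $\mathcal L^c_S=0$. Expansions with different labels are disjoint. Both 1-NN and the nearest neighbor rule on the expansions are adaptively robust.

**Definition 1 (Three learning curves).** For $S\sim P^n$, let $\nu(n)$ be the expected error of 1-NN, with any tie-breaking rule, and let
$$\beta(n)=\mathbb E\,\inf_h\big[\mathcal L_P(h)+\mathcal L^c_S(h)\big],\qquad \gamma(n)=\mathbb E\,\sup_h\big[\mathcal L_P(h)-2\mathcal L^c_S(h)\big].$$

Here $h$ ranges over all Borel classifiers. Both extrema are measurable, since they reduce to the finite choice of which expansions to respect.

Every adaptively robust learner, including one that knows $P$, has expected error between $\beta(n)$ and $\gamma(n)$. In particular,
$$\beta(n)\le\nu(n)\le\gamma(n)\le 1 .$$

## 3 Adaptively Robust Learners and Nearest Neighbors

### 3.1 A comparison for every distribution

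Our main result nearly reverses these inequalities.

**Theorem 1.** *Let $c\in(0,1/2]$ and $\eta\in(0,1/2]$. There is a constant $C=(1/c)^{O(d/\eta)}$ such that the following holds for every $P$, every $n\ge1$ and every $r\in(0,1]$. Put*
$$L=\ln(e/r),\qquad \lambda_k=L\,(k/n)^{1-\eta}.$$
*Then, with sums over the powers of two $k\in[1,n]$,*
$$\gamma(n)\le \Phi(r)+C\lambda_1+C\sum_k\lambda_k\,\beta(k),\tag{1}$$
$$\nu(n)\le \Phi(r)+C\lambda_1+C\sum_k\min\{1,\lambda_k\}\,\beta(k).\tag{2}$$

The theorem needs no density, doubling or boundary smoothness assumption.

The idea is as follows. Errors arise in regions that contain both labels. At a suitable sample size, such a region is likely to contain an example of one label while a larger region around it contains none of the other. The expansion of that example then covers points of the wrong class, whatever the learner knows. This argument fails where the minority mass grows quickly with the radius. But that mass is at most $1$, so such regions can be charged to somewhat larger ones where the argument works.

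### 3.2 Rates and sample sizes

We first apply the theorem to rates of convergence.

**Corollary 2.** *Let $P$ have polynomial margin rate, and suppose that $\beta(n)=O(n^{-\alpha})$ for some $\alpha\in(0,1)$. Then, for every $\alpha'>\alpha$,*
$$\gamma(n)=O(n^{-\alpha}\ln n)\qquad\text{and}\qquad\nu(n)=O\big(n^{-\alpha}(\ln n)^{\alpha'}\big).$$

For example, take the uniform distribution on a cube in dimension $d\ge2$, labeled by an axis-parallel hyperplane through its center. Consider a test point within $n^{-1/d}$ of the hyperplane. With probability bounded away from zero, its ball of radius $3n^{-1/d}$ contains a sample point of the other label and none of its own. Hence $\nu(n)=\Omega(n^{-1/d})$.

By Corollary 2, no adaptively robust learner has error $O(n^{-\alpha})$ with $\alpha>1/d$, however small the constant $c$ is. Without the requirement, empirical risk minimization over halfspaces has error $O(\ln n/n)$.

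Next we fix the target accuracy. Here the margin rate may be arbitrary.

**Corollary 3.** *Let $\epsilon\in(0,1]$ and $N\ge1$, and suppose that $\beta(k)\le\epsilon$ for all $k\ge N$. Then, for a constant $C'=C'(c,d,\eta)$ and every $r\in(0,1]$,*
$$\nu(n)\le\Phi(r)+C'\epsilon\ln(eL)\qquad\text{for all } n\ge N\,(L/\epsilon)^{1/(1-\eta)}.$$

The margin thus costs 1-NN a factor of about $\ln(1/r)$ in sample size, and only a factor $\ln\ln(1/r)$ in error.

### 3.3 The remaining gaps are necessary

A learner that knows $P$ can gain these factors. The following examples have deterministic labels, lie in $[0,1]$, and work for every $c\le1/2$. In each, the bound on $\beta$ is attained by an adaptively robust learner.

The first shows that the exponent $\alpha'$ in Corollary 2 cannot be taken below $\alpha$.

**Theorem 4.** *For every $\alpha\in(0,1)$ there is a distribution with polynomial margin rate such that*
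$$\beta(n)=O(n^{-\alpha})\qquad\text{and}\qquad\nu(n)=\Omega\big(n^{-\alpha}(\ln n)^{\alpha}\big).$$

The second shows that the iterated logarithm in Corollary 3 has the right order.

**Theorem 5.** *For every integer $M\ge2$ there are a distribution and a radius $r$, with $\Phi(r)=0$ and $L=\Theta(4^M)$, such that*
$$\beta(k)=O(1/M)\ \text{ for all }k\ge M^2,\qquad \nu(n)\ge \tfrac1{64}\ \text{ for }n=M2^{M2^M}.$$

Here we may take $\epsilon=\Theta(1/\ln L)$ and $N=M^2$. The ratio $n/N$ then exceeds every fixed power of $L/\epsilon$ as $M\to\infty$. So the factor $\ln L$ cannot be traded for a polynomially larger sample.

Finally, the exponent of $L/\epsilon$ in Corollary 3 cannot be taken below $1$.

**Observation 6.** *For all integers $\ell\ge2$ and $n\ge2\ell$ there is a distribution with $\Phi(3^{-\ell-1})=0$, with $\beta(k)\le2(3/4)^k$ for all $k$, and with $\nu(n)\ge \ell/(8n)$.*

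## 4 Adaptive Data Augmentation

The results so far concern the loss on entire expansions. A learner may instead be trained on the *$m$-sample augmentation* $S^{mc}$, which replaces each $(x_i,y_i)$ by $m$ independent uniform points from its expansion, all labeled $y_i$.

Chowdhury and Urner (2021) define consistency relative to a class of distributions, and conjecture that this augmentation preserves consistency when $c\le1/2$. Empirical risk minimization over halfspaces is consistent on the class of linearly separable distributions. After augmentation it can be wrong almost everywhere.

**Theorem 7.** *For all $c\in(0,1/2]$ and $\epsilon\in(0,1)$ there is a finitely supported, linearly separable distribution $P$ over $\mathbb R^3\times\{0,1\}$ with the following property. For any $m=m(n)\ge1$, with probability tending to $1$ as $n\to\infty$, every halfspace $h$ that minimizes the number of errors on $S^{mc}$ has $\mathcal L_P(h)\ge1-\epsilon$.*

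## A Related Work

The loss, the augmentation and the margin rate are due to Chowdhury and Urner (2021; 2022). Bhattacharjee and Chaudhuri (2021) independently introduced distribution-dependent robustness regions, and proved consistency of nearest neighbor and kernel rules for them. These works give guarantees for particular methods. They do not bound what other learners can achieve under the empirical adaptive loss.

Raghunathan et al. (2019) showed by example that robust training can hurt accuracy at finite sample sizes, even when the optimal predictor is robust. Clarysse et al. (2022) showed a related effect for robust accuracy. Both concern specific estimators and data models. Chaudhuri and Dasgupta (2014) give distribution-specific upper and lower bounds for the nearest neighbor rules themselves. We know of no earlier result that compares 1-NN with all robust learners on each distribution. Rajput et al. (2019) study the margin that augmentation by small perturbations guarantees.

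Several of our tools are known. Deriving generalization from robustness on the cells of a partition goes back to Xu and Mannor (2012). Covers whose radii are proportional to the distance to the other class appear in Flores-Velazco and Mount (2020), with a logarithmic dependence on the margin, and in Dasgupta and So (2024). The covering step in our proof of (1) follows these ideas. Dasgupta and So also use geometric sequences of alternating labels as hard inputs for online 1-NN, and our examples are built from such sequences.

We further use a hierarchy of nets (Krauthgamer and Lee, 2004) and the symmetrization argument of Stone (1977). Passing to a larger ball on which a measure grows slowly is a standard device in harmonic analysis for non-doubling measures (Tolsa, 2001).

## B Proofs

We repeatedly use one elementary bound. Let two disjoint sets have masses $a$ and $b$, where $a\le1/2$ and $ka\le1$. The probability that a sample of size $k$ misses the first set and hits the second is
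$$(1-a)^k-(1-a-b)^k\ \ge\ (1-a)^k\big(1-(1-b)^k\big)\ \ge\ \tfrac18\min\{1,kb\}.\tag{3}$$

### B.1 Proof of Theorem 1

Set
$$K=5/c,\qquad s_j=K^{-j},\qquad \Delta=(11/c)^d,\qquad G=\Delta^{1/\eta}.$$
Note that $K\ge10$. Below, $C$ may change from line to line and is always at most a fixed power of $G$. Let $J$ be the smallest integer with $4s_{J-1}<r$. Then $2\le J\le3L$.

**A tree of balls.** For each level $j=0,\dots,J$, choose a maximal subset of $\mathcal X$ with pairwise distances greater than $s_j$. Its points are the nodes of level $j$. Level $0$ has a single node, the root.

The parent $v^+$ of a node $v$ of level $j\ge1$ is a nearest node of level $j-1$, so $\|v-v^+\|\le s_{j-1}$. For $v$ of level $j$, let $D_v$ be the closed ball of radius $2s_j$ around $v$. Then $D_v\subseteq D_{v^+}$, and the ball of the root contains $\mathcal X$. By comparing volumes, each node has at most $(2K+1)^d\le\Delta$ children, and each point lies in at most $5^d$ balls of any one level.

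Assign to each $x\in\mathcal X$ a nearest node $v_J(x)$ of level $J$, breaking ties in a fixed order. Together with its ancestors, this node forms the *path* $v_0(x),\dots,v_J(x)$ of $x$, and
$$\|x-v_j(x)\|\le s_j+\dots+s_J\le\tfrac{10}9s_j .$$
Let $V_v\subseteq D_v$ be the set of points whose path contains $v$.

**Lemma 8.** *Suppose that $D_{v^+}$ contains no sample point with label $y$. Then the expansion of any sample point in $D_v$ with label $1-y$ contains $D_v$.*

*Proof.* Let $v$ have level $j$. Such a point $x_i$ is within $s_{j-1}+2s_j$ of $v^+$, so $\rho_i>(K-2)s_j$. Hence $c\rho_i>(5-2c)s_j\ge4s_j$, which is the diameter of $D_v$. ∎

**Stable nodes.** Define
$$\psi(v)=\min_y\mu_y(D_v),\qquad \bar\psi(v)=\max\{\psi(v),1/n\},\qquad w(v)=\prod_{y\in\{0,1\}}\min\{1,n\mu_y(D_v)\}.$$
All three are nondecreasing towards the root. Call a node $v$ *heavy* if $\mu(D_v)\ge2G/n$. Call a non-root node $v$ *stable* if $\bar\psi(v^+)\le G\bar\psi(v)$.

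For stable $v$, let $y(v)$ be a label attaining the minimum in $\psi(v^+)$. Let $k(v)$ be the largest power of two that is at most $1/\bar\psi(v^+)$. Then $1\le k(v)\le n$ and
$$k(v)\,\psi(v^+)\le1,\qquad k(v)\,\bar\psi(v)\ge\frac1{2G}.\tag{4}$$
Let $\mathcal S_k$ be the set of stable nodes with $k(v)=k$, and let
$$Z_k=\bigcup_{v\in\mathcal S_k,\ v\text{ heavy}}D_v\times\{y(v)\}.$$

The next lemma shows that stable nodes force a loss on every classifier. Its second bound has no factor for the number of levels, which is what leads to the iterated logarithm.

**Lemma 9.** *For every power of two $k\le n$,*
$$\sum_{v\in\mathcal S_k}w(v)\le CLk\,\beta(k)\qquad\text{and}\qquad P(Z_k)\le C\beta(k).$$

*Proof.* Draw $S\sim P^k$. For $v\in\mathcal S_k$, write $a_v=\mu_{y(v)}(D_v)$ and $b_v=\mu_{1-y(v)}(D_v)$. Let $E_v$ be the event that $S$ has no point with label $y(v)$ in $D_{v^+}$, and has a point with label $1-y(v)$ in $D_v$. By (3) and (4),
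$$\Pr[E_v]\ge\tfrac18\min\{1,kb_v\}.\tag{5}$$
Let $A$ be the union of the sets $D_v\times\{y(v)\}$ over those $v\in\mathcal S_k$ for which $E_v$ holds. We claim that
$$\beta(k)\ge\mathbb E\,P(A).\tag{6}$$

For each sample index $i$, let $A_i$ be the part of this union that comes from nodes with $x_i\in D_v$ and $y(v)=1-y_i$. Then $A=\bigcup_iA_i$. If $A_i$ is nonempty, let $v$ be one of its nodes with the smallest level $j$. All the balls that make up $A_i$ lie within distance $4s_j$ of $x_i$. They therefore lie within $6s_j+s_{j-1}\le2s_{j-1}$ of $v^+$, and so
$$P(A_i)\le\psi(v^+)\le1/k.$$
By Lemma 8, a classifier $h$ either errs on all of $A_i$, or pays $1/k$ in $\mathcal L^c_S(h)$ for the index $i$. Thus $\mathcal L_P(h)+\mathcal L_S^c(h)\ge P(A)$ for every $h$, which proves (6).

For the first bound, let $t\in\{a_v,b_v\}$. Since $t\ge\psi(v)$, (4) gives
$$\min\{1,kt\}\ \ge\ \frac{\min\{1,t/\bar\psi(v)\}}{2G}\ =\ \frac{\min\{1,nt\}}{2G}.$$
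Every point lies in the balls of at most $5^dJ$ non-root nodes. By (5) and (6),
$$5^dJ\,\beta(k)\ \ge\ \sum_{v\in\mathcal S_k}a_v\Pr[E_v]\ \ge\ \frac1{32G^2k}\sum_{v\in\mathcal S_k}w(v).$$

For the second bound, we check that a heavy stable node has $b_v\ge\bar\psi(v)$. This is immediate if $\psi(v)\ge1/n$. Otherwise $\bar\psi(v)=1/n$ and $a_v\le\psi(v^+)\le G/n$, so heaviness gives $b_v\ge G/n$. Now (4) and (5) give $\Pr[E_v]\ge1/(16G)$. Each point of $Z_k$ therefore belongs to $A$ with probability at least $1/(16G)$, and (6) completes the proof. ∎

**Charging to stable nodes.** For any node $u$, let $\sigma(u)$ be the first stable node on the way from $u$ to the root, counting $u$ itself. If there is none, let $\sigma(u)$ be the root.

**Lemma 10.** *For every power of two $k\le n$,*
$$\frac1n\sum_{u:\,\sigma(u)\in\mathcal S_k}w(u)\le C\lambda_k\beta(k).\qquad\text{Moreover,}\qquad\frac1n\sum_{u:\,\sigma(u)=\mathrm{root}}w(u)\le2\lambda_1 .$$

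*Proof.* Suppose that $v=\sigma(u)$ is $i$ levels above $u$. Each of these $i$ steps multiplies $\bar\psi$ by more than $G$, so $G^i\le n\bar\psi(v)$. If $v\in\mathcal S_k$, this gives $G^i\le n/k$, that is, $\Delta^i\le(n/k)^\eta$. Summing over the possible $i$, at most $2(n/k)^\eta$ nodes $u$ have $\sigma(u)=v$. Each has $w(u)\le w(v)$, so Lemma 9 gives the first bound.

In the same way, at most $2n^\eta$ nodes are sent to the root, and each has $w(u)\le1$. ∎

**Proof of (1).** Draw $S\sim P^n$. Call a non-root node $u$ *$y$-safe* if $D_{u^+}$ contains no sample point with label $1-y$. Let $\mathcal U$ be the set of pairs $(u,y)$ such that $u$ is $y$-safe and none of its proper ancestors is.

The sets $V_u\times\{y\}$ for $(u,y)\in\mathcal U$ are disjoint. A labeled point $(x,y)$ outside all of them has an oppositely labeled sample point in $D_{v_{J-1}(x)}$, hence at distance less than $r$. Such points have mass at most $\Phi(r)$.

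Let $p_{u,y}=\mu_y(V_u)$, and let $N_{u,y}$ be the number of sample points in $V_u\times\{y\}$. If $(u,y)\in\mathcal U$ and $h$ is not identically $y$ on $V_u$, then by Lemma 8 all these $N_{u,y}$ points count towards $\mathcal L_S^c(h)$. So, for all $h$ simultaneously,
$$\mathcal L_P(h)-2\mathcal L^c_S(h)\le\Phi(r)+\sum_{(u,y)\in\mathcal U}\big(p_{u,y}-2N_{u,y}/n\big)_+ .\tag{7}$$

For $N\sim\mathrm{Bin}(n,p)$, Chebyshev's inequality gives
$$\mathbb E(p-2N/n)_+\le p\Pr[N<np/2]\le4/n.$$
Removing one trial changes $(p-2N/n)_+$ by at most $2/n$. With either $n$ or $n-1$ trials, the expectation is therefore at most $\min\{p,6/n\}$.

The pairs at level $1$ contribute at most $12\Delta/n$ to the expectation of (7). If $u$ has a grandparent $v$, then $(u,y)\in\mathcal U$ requires a sample point with label $1-y$ in $D_v$. We may either ignore this condition or take a union bound over the index of that point. So the pair contributes at most
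$$\min\{1,n\mu_{1-y}(D_v)\}\cdot\min\{p_{u,y},6/n\}\le6w(v)/n.$$
It follows that
$$\gamma(n)\le\Phi(r)+\frac{12\Delta}{n}+\frac{12\Delta^2}{n}\sum_vw(v).$$
Since $1/n\le\lambda_1$, Lemma 10 gives (1). ∎

**Proof of (2).** We may assume $n\ge2G$, since otherwise $C\lambda_1\ge1$. Then the root is heavy.

Let $(X,Y)$ be a test point and $(X',Y')$ its chosen nearest neighbor in $S\sim P^n$. Errors with $\|X-X'\|<r$ have probability at most $\Phi(r)$. Let $F$ be the event that $Y'\neq Y$ and $\|X-X'\|\ge r$.

On $F$, let $U$ be the deepest heavy node on the path of $X$ whose ball contains $X'$. Its level $j$ is at most $J-2$, since deeper balls have diameter less than $r$. By the choice of $U$, one of two cases holds.

- The node $v_{j+1}(X)$ is not heavy. Then $v_{j+2}(X)$ is not heavy either.
- $X'\notin D_{v_{j+1}(X)}$. Then $\|X-X'\|>\frac89s_{j+1}>4s_{j+2}$, so $D_{v_{j+2}(X)}$ contains no sample point.

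Fix a node $u$, a grandchild $u'$ of $u$, and a label $y$. Put $p=\mu_y(V_{u'})$ and $b=\mu_{1-y}(D_u)$. Consider the event that $F$ holds, $U=u$, $X\in V_{u'}$ and $Y=y$.

If $u'$ is not heavy, this event has probability at most $p\min\{1,nb\}$, and $p\le2G/n$. If $u'$ is heavy, the second case must hold, so the probability is at most $p(1-p)^{n-1}\min\{1,nb\}$. Since $np(1-p)^{n-1}\le1$, both bounds are at most $2Gw(u)/n$. Summing over $u'$ and $y$,
$$\Pr[F,\ U=u]\le Cw(u)/n .$$
Lemma 10 now gives
$$\Pr[F,\ \sigma(U)=\mathrm{root}]\le C\lambda_1,\qquad \Pr[F,\ \sigma(U)\in\mathcal S_k]\le C\lambda_k\beta(k).\tag{8}$$

We bound the last probability in a second way. The node $\sigma(U)$ is heavy, and its ball contains both $X$ and $X'$. Their labels differ, so if $\sigma(U)\in\mathcal S_k$ then $(X,Y)$ or $(X',Y')$ lies in $Z_k$.

In any finite list of points, a given point is a nearest neighbor, at positive distance, of at most $3^d$ others. Indeed, place it at the origin. Any two such others $z,z'$ satisfy $\|z-z'\|\ge\max\{\|z\|,\|z'\|\}$. Their unit directions are therefore at distance at least $1$, and a volume comparison gives the bound.

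Since the $n+1$ labeled points are exchangeable, it follows that $\Pr[F,\ (X',Y')\in Z_k]\le3^dP(Z_k)$. By Lemma 9,
$$\Pr[F,\ \sigma(U)\in\mathcal S_k]\le(1+3^d)P(Z_k)\le C\beta(k).\tag{9}$$
Taking the smaller of (8) and (9) for each $k$, and summing, proves (2). ∎

### B.2 Proofs from Section 3.2

**Proof of Corollary 2.** Let $\Phi(r)=O(r^a)$ and take $r=n^{-1/a}$. Then $\Phi(r)=O(1/n)$ and $L=O(\ln n)$. Choose $\eta\le 1/2$ so small that $\eta<1-\alpha$ and $\alpha/(1-\eta)\le\alpha'$. Then $\lambda_1=o(n^{-\alpha})$.

The terms $\lambda_kk^{-\alpha}$ increase geometrically along the powers of two. Their sum is thus $O(Ln^{-\alpha})$, which bounds $\gamma(n)$.

The terms $\min\{1,\lambda_k\}k^{-\alpha}$ increase geometrically up to $k^*=nL^{-1/(1-\eta)}$ and decrease geometrically afterwards. Their sum is $O((k^*)^{-\alpha})=O(n^{-\alpha}L^{\alpha'})$, which bounds $\nu(n)$. ∎

**Proof of Corollary 3.** The condition on $n$ says that $\lambda_N\le\epsilon$. Since $\beta\le1$, the term $\lambda_1$ and the terms of (2) with $k<N$ sum to $O(\epsilon)$.

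The other terms sum to at most $\epsilon\sum_k\min\{1,\lambda_k\}$. At most $1+2\log_2L$ powers of two $k\le n$ have $\lambda_k>1$, and the remaining $\lambda_k$ sum to $O(1)$. ∎

### B.3 Proofs from Section 3.3

It suffices to treat $c=1/2$, since a learner that is adaptively robust for this value is so for all smaller ones.

Call a labeled point *captured* if it lies in the expansion of a sample point of the other label. Consider the learner that follows the labels on the expansions and the Bayes classifier elsewhere. It is adaptively robust and errs only on captured points. Hence $\beta(k)$ is at most the probability that a test point is captured by a sample of size $k$.

A *chain of length $\ell$* consists of the atoms $3^{-a}$ for $a=0,\dots,\ell+1$, with labels $a\bmod2$. The last two atoms are its *anchors*. Chains have two useful properties.

**(C1)** If both anchors are sampled, then no expansion of an atom of the chain contains another of its atoms. For $a\le\ell$, an anchor of the other label lies to the left of $3^{-a}$. The radius is thus less than $\frac123^{-a}$, while the nearest atom is at distance $\frac233^{-a}$. For $a=\ell+1$, the radius is at most half the distance to the nearest atom.

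**(C2)** If an atom $3^{-a}$ with $a<\ell$ is not sampled and $3^{-a-1}$ is, then 1-NN errs at $3^{-a}$.

**Proof of Observation 6.** Take one chain of length $\ell$. Give each non-anchor mass $1/n$, and split the rest equally between the anchors, which then have mass at least $1/4$ each. By (C1), $\beta(k)\le2(3/4)^k$. By (C2) and (3), each of the $\ell$ non-anchors is misclassified with probability at least $1/8$. All atoms are at least $2\cdot3^{-\ell-1}$ apart. ∎

**Proof of Theorem 4.** For each $i\ge2$, take $\lceil2^{(1-\alpha)i}\rceil$ chains of length $i$, each of mass $q_i=\kappa2^{-i}$, where $\kappa$ normalizes the total. The chains of length $i$ then have total mass $\Theta(2^{-\alpha i})$. Within each, give the anchors mass $q_i/4$ each and the other atoms mass $q_i/(2i)$ each.

Number the chains $t=1,2,\dots$ in order of length. Place chain $t$ by the map
$$x\mapsto\frac1{t+1}+\frac{x}{10(t+1)^2}.$$
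The distance from each chain to all other chains then exceeds its diameter, so (C2) still applies.

There are $O(2^i)$ chains of length at most $i$. Each of their atoms is therefore at distance $\Omega(12^{-i})$ from the rest of the support. The longer chains have mass $O(2^{-\alpha i})$, so the margin rate is polynomial.

Suppose that both anchors of the chain of a test point $x$ are sampled. By (C1), no point of that chain captures $x$. For a sample point $x'$ in another chain, the anchor with the label of $x$ is within $2|x-x'|$ of $x'$. So $x'$ does not capture $x$ either. Thus
$$\beta(k)\le\sum_{i\ge2}O(2^{-\alpha i})\exp(-\kappa k2^{-i}/4)=O(k^{-\alpha}).$$

For large $n$, let $i$ be the smallest index with $nq_i/(2i)\le1$. Then $nq_i/(2i)\ge1/3$ and $2^i=\Theta(n/\ln n)$. By (C2) and (3), each non-anchor in a chain of length $i$ is misclassified with probability at least $1/24$. Hence $\nu(n)=\Omega(2^{-\alpha i})=\Omega((\ln n/n)^\alpha)$. ∎

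**Proof of Theorem 5.** We mix $M$ components. In each, captures are frequent only near a sparse set of sample sizes, and these sets are staggered across the components. The error of 1-NN, in contrast, is large in all components at once.

*Construction.* Put $\ell=2^M$ and build a tree as follows. The root has $M$ children, and the $j$-th of them has $2^j$ children. Below the latter come $\ell$ further generations, obtained by giving every node $\ell$ children. The root has mass $1$, and every node splits its mass equally among its children. The label of a leaf is the parity of its index among its siblings.

Assign the interval $[0,1]$ to the root. If a node has the interval $[z,z+s]$, then its $a$-th child, for $a=1,2,\dots$, receives
$$\big[z+s4^{-a},\ z+\tfrac54s4^{-a}\big].$$
Each leaf is an atom at the left endpoint of its interval. There are $\ell+2$ generations below the root, and each shrinks lengths by a factor of at most $4^{\ell+1}$. The atoms are therefore at least $\exp(-O(\ell^2))$ apart, so $\Phi(r)=0$ for some $r$ with $L=\Theta(4^M)$.

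*Captures.* Let $k\ge2$, and suppose that a sample point $x'$ captures the test point $(x,y)$. Let $u$ be their lowest common ancestor, with interval $[z,z+s]$, mass $q_u$ and $b$ children. Let $a$ be the smaller index of the two children that contain $x$ and $x'$. Let $g=b-a+1\ge2$ be the number of children with index at least $a$.

We have $|x-x'|\ge\frac{11}{16}s4^{-a}$, and these $g$ children all lie in $[z,z+\frac54s4^{-a}]$. So they lie within $2|x-x'|$ of $x'$, and none of them can contain a sample point with label $y$.

Label $y$ has mass at least $gq_u/(3b)$ in these children. Indeed, internal nodes carry both labels equally, and $g$ consecutive leaves include at least $\lfloor g/2\rfloor\ge g/3$ of each label.

For given $g$ there are fewer than $2g$ choices for the ordered pair of children. Take a union bound over this pair and over the sample index of $x'$. The probability of a capture with common ancestor $u$ is then at most
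$$\sum_{g=2}^b2g\,k\Big(\frac{q_u}b\Big)^2\exp\Big(-\frac{(k-1)gq_u}{3b}\Big)\ \le\ 72\,q_u\min\Big\{kq_u,\frac1{kq_u}\Big\}.$$
Here we used $k-1\ge k/2$ and $\sum_{g=1}^bge^{-\tau g}\le\min\{b^2,\tau^{-2}\}$.

The root and its children contribute at most $72(M+1)/k$ in total. The other internal nodes in the $j$-th branch have masses $2^{-j-Mh}/M$ for $h=0,\dots,\ell-1$. For each pair $(j,h)$ these nodes have total mass $1/M$, and the exponents $j+Mh$ are all distinct. The sum of $\min\{t,1/t\}$ over a geometric progression with ratio $2$ is at most $4$. Therefore
$$\beta(k)\le\frac{72(M+1)}k+\frac{288}M,$$
which is $O(1/M)$ for $k\ge M^2$.

*The error of 1-NN.* Let $n=M2^{M\ell}$. A leaf in branch $j$ has mass $p$ with $np=2^{-j}\in[1/\ell,1/2]$. Consider a leaf with sibling index $a\le\ell/2$. Its later siblings have total mass at least $1/(2n)$. By (3), with probability at least $1/16$ the leaf is not sampled and some later sibling is.

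In that case its nearest neighbor is the first sampled later sibling. Indeed, if the parent has interval $[z,z+s]$, the later siblings are at increasing distances below $s4^{-a}$, and all other atoms are at distance at least $s4^{-a}$.

The probability that this case occurs with first sampled sibling $a+t$ is $(1-tp)^n-(1-(t+1)p)^n$. By convexity, this is nonincreasing in $t$. So the odd values of $t$, which give the wrong label, account for at least half of the probability. Leaves with $a\le\ell/2$ have total mass $1/2$. Hence $\nu(n)\ge\frac12\cdot\frac1{16}\cdot\frac12=\frac1{64}$. ∎

### B.4 Proof of Theorem 7

The statement is invariant under scaling, so we do not normalize the diameter.

*Construction.* Let $N$ be a large integer and $\delta>0$ a small number, both chosen below. Put $\delta'=c\delta/4$ and $v=(0,-1,c/2)$. The distribution has two parts.

- The *main atoms* are $(i,0,0)+(-1)^i\delta v$ for $i=1,\dots,2N$. Each has mass $(1-\epsilon)/(2N)$, and has label $1$ exactly when $i$ is even.
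- The four *side atoms* are $p\pm(0,\delta',0)$, for $p=(-2,0,0)$ and $p=(2N+3,0,0)$. Each has mass $\epsilon/4$, and has label $1$ exactly for the plus sign.

The linear function $x\mapsto cx_2/4+x_3$ strictly separates the labels.

Suppose that every atom is sampled. For small $\delta$, the expansions of the main atoms then have the common radius $R=c\sqrt{1+4\delta^2\|v\|^2}$, and those of the side atoms have radius $2c\delta'$. Let $Q$ be the distribution that spreads each atom uniformly over its ball with this radius.

*The main balls hardly distinguish between halfspaces.* For a halfspace classifier, let $\varphi_i$ be the fraction of $B_R((i,0,0))$ that it labels $1$. This sequence is monotone in $i$, so
$$\Big|\sum_{i=1}^N(\varphi_{2i-1}-\varphi_{2i})\Big|\le1.$$
Shifting a ball by $\pm\delta v$ changes the fraction by at most some $\tau(\delta)$, where $\tau(\delta)\to0$ as $\delta\to0$, uniformly over halfspaces. So the error of every halfspace, conditional on the main balls, is within $1/(2N)+\tau(\delta)$ of $1/2$. Choose $N$ and $\delta$ so that $1/N+2\tau(\delta)\le\epsilon/100$.

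*The side balls force the wrong orientation.* The halfspace $x_2>0$ makes no error on the side balls. Let $h$ be any halfspace whose $Q$-error is within $\epsilon/100$ of the infimum over halfspaces. By the previous step, the errors of $h$ on the side balls have $Q$-mass at most $\epsilon/50$. In particular $h$ is not constant, so it is given by the sign of some $f(x)=\langle u,x\rangle+b$ with $\|u\|=1$.

In $\mathbb R^3$, a cap whose height is half the radius has $5/32$ of the volume of the ball. Since $\frac5{32}\cdot\frac\epsilon4>\frac\epsilon{50}$, each side atom lies on its correct side of the plane $f=0$, at distance at least $c\delta'$. Thus, for both points $p$,
$$f(p)+\delta'u_2\ge c\delta',\qquad f(p)-\delta'u_2\le-c\delta'.$$
It follows that $u_2\ge c$ and $|f(p)|\le\delta'$. As $f$ is affine, $|f|\le\delta'$ on the whole segment between the two points $p$. Also, $\langle u,v\rangle\le-c+c/2=-c/2$.

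At a main atom with label $1$ we therefore have $f\le\delta'-c\delta/2<0$. At a main atom with label $0$ we have $f\ge c\delta/2-\delta'>0$. So $h$ misclassifies every main atom, and $\mathcal L_P(h)\ge1-\epsilon$.

*From $Q$ to the sample.* Consider the augmentation that always uses the radii above. It can be coupled to equal $S^{mc}$ whenever all atoms are sampled, which has probability tending to $1$.

For each $j\le m$, the $j$-th copies of the $n$ training points in this augmentation form an i.i.d. sample from $Q$. Halfspaces have finite VC dimension, so on such a sample the largest difference between empirical error and $Q$-error tends to $0$ in expectation (Vapnik and Chervonenkis, 1971). Averaging over $j$ gives the same conclusion for the whole augmented sample, uniformly in $m$. With probability tending to $1$, every empirical minimizer therefore has $Q$-error within $\epsilon/100$ of the infimum. ∎

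## C Concluding Remarks

The empirical adaptive robust loss never makes contradictory demands, but it largely determines how fast one can learn. For a polynomial margin rate, it fixes the exponent of the learning curve in the range $(0,1)$, independently of the learner and of $c$. The nearest neighbor rule is within a logarithmic factor of the best rate, and we have identified the exponent of that logarithm.

Our results have limits. The constant in Theorem 1 is exponential in $d$, so the comparison is informative only when $d$ is small relative to $\ln n$. The theorem uses $\beta$ at all smaller sample sizes, and so compares learning curves rather than errors at a single $n$. It concerns the loss on entire expansions, and does not constrain a learner that only fits finitely many augmented points. Theorem 7 treats such a learner, but does not address the conjecture when it is restricted to universally consistent learners.
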